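# The Price of Feedback in Certifying Robustness Margins under Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter that learns its robustness margin online needs a bound on how fast the risk of exceeding that margin can drift. We determine how far data can compensate for a loose bound. Given a declared two-sided drift bound, a rule must keep the conditional exceedance risk below $\alpha$ at all but a fraction $\kappa$ of the steps, with probability $1-\delta$. We measure its conservatism by the average unused risk over $T$ steps. Fix $\alpha\le1/2$ and $0<\kappa,\delta\le1/20$. If the declared drift is $L$ per step and the unknown true drift is $\ell\le L$, the optimal conservatism has order
$$\ell^{1/3}+T^{-1/2}+L^{1/4}T^{-1/8}+L^{1/2}.$$
If the losses are known to be independent, the last two terms become $(L/T)^{1/5}+L$. Closed-loop dependence therefore has a polynomial price, which persists with unlimited data. Up to logarithmic factors, we also treat general drift moduli and, when the true drift is zero, every $\kappa\in[0,1/20]$. The upper bounds rest on an anytime-valid certificate for the squared risk error of the deployed margins.

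## I. Introduction

A robust control barrier function (CBF) filter tightens its constraint by a margin that is meant to absorb the model error. Trakas, Mirzaeedodangeh and Lindemann [1] learn this margin from closed-loop data using e-values. With probability $1-\delta$, the conditional risk of exceeding their deployed margin stays below a prescribed level at every step. The guarantee needs a bound on how much this risk can grow between certification and use. They note that the bound must be supplied or estimated. In their simulations, shrinking it improves performance but forfeits the guarantee.

This raises two questions. Can data replace a loose drift bound? And does closed-loop dependence cost anything, compared with independent data? Worst-case rates show no such cost: a drift of $L$ per step forces conservatism of order $L^{1/3}$ in both cases. We show that the cost appears as soon as one tries to adapt to the true drift.

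We assume a known fallback margin and a two-sided bound on the drift of the risk. Our contributions are as follows.

1. We give an anytime-valid certificate for the cumulative squared difference between the conditional risk and its target. It applies to any causal margins that are constant on blocks (Theorem 1).
2. We design a rule that adapts to the true drift and, over an infinite horizon, violates the risk limit on at most a fraction $\kappa$ of the steps (Theorem 2).
3. For fixed small $\kappa$ and $\delta$, we determine the optimal conservatism with and without feedback. The closed-loop bounds match up to constants for linear drift, and up to $\sqrt{\log T}$ for general moduli (Theorem 3).
4. When the true drift is zero, we determine the trade-off between $\kappa$ and conservatism up to logarithmic factors (Theorem 4). At $\kappa=0$, which is the guarantee of [1], the declared drift must be paid essentially in full.

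The results concern rates. We do not optimize constants or the dependence on $\alpha$.

### A. Related Work

The exponent $1/3$ for learning under drift is classical [2]. Adaptive methods attain the tracking rate of the true drift for independent data [3], [4], but do not certify their realized risk. Adaptive conformal inference [5] controls the long-run exceedance frequency, and [6] finds the cost of enforcing that frequency on i.i.d. data. Frequency control does not limit the number of steps with excessive conditional risk.

Our problem is an online relative of adaptive confidence statements. Pointwise statements cannot adapt [7], whereas confidence balls [8] and bands that cover most points [9] adapt down to a testing rate [10]. Our open-loop bounds have this classical form, and certifying an estimator by estimating its squared error is an idea from that literature. To our knowledge, the closed-loop buffer rates are new.

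Serial correlation of exceedances is a standard backtest [11], and [12] gives anytime-valid audits that detect miscalibration. We use such a statistic to bound miscalibration from above. Our lower bounds hide a signal by feedback, an idea that we take from Kyle's insider model [13] and Burke's output theorem [14]. A controlled random walk also underlies the calibration lower bound of [15].

## II. Problem Formulation

### A. System and Safety Filter

As in [1], consider $x_{t+1}=f(x_t,u_t,w_t)$ with a nominal model $\hat f$ and a barrier function $h$. Given a margin $c_t$, the filter selects an input with
$$h(\hat f(x_t,u_t))-c_t\ge(1-\gamma)h(x_t).$$
The barrier loss is $Y_t=[h(\hat f(x_t,u_t))-h(x_{t+1})]_+$. If $Y_t\le c_t$, then $h(x_{t+1})\ge(1-\gamma)h(x_t)$.

Let $\mathcal F_t$ contain the information available once $u_t$ is chosen. The exceedance risk is
$$p_t(c)=\mathbb P(Y_t>c\mid\mathcal F_t).$$

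**Assumption 1 (Fallback).** A constant $c_{\max}$ is known such that $Y_t\le c_{\max}$ always and the filter is feasible for every margin in $[0,c_{\max}]$.

An *environment* is a plant, disturbance law and nominal controller satisfying Assumption 1. A *rule* chooses $c_t$ causally and may randomize.

### B. Drift Bounds

A *modulus* is a nondecreasing function $\omega:\{1,2,\dots\}\to[0,\infty)$ such that $\omega(1)\le1$ and $\omega(k)/k$ is nonincreasing. The closed-loop class $\mathcal E^{\rm cl}(\omega)$ consists of the environments in which, under every rule, almost surely
$$|p_t(c)-p_s(c)|\le\omega(t-s)\qquad\text{for all }c\text{ and all }s<t.\tag{1}$$
The open-loop class $\mathcal E^{\rm ol}(\omega)$ is the subclass in which the functions $p_t(\cdot)$ are deterministic, so that the losses are independent.

Condition (1) is a two-sided, uniform version of Assumption 2 of [1]. The sufficient conditions given there imply it with $\omega(k)=Lk$ when the state, the input and the disturbance law change at bounded rates.

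### C. Problem Statement

Fix $\alpha\in(0,1/2]$. Step $t$ is *risky* if $p_t(c_t)>\alpha$. At every other step, the barrier condition fails with conditional probability at most $\alpha$. A rule is *valid* on a class if, in each of its environments,
$$\mathbb P\big(\text{for all }n,\text{ at most }\kappa n\text{ of the first }n\text{ steps are risky}\big)\ge1-\delta .$$
We measure conservatism by the *buffer*
$$B_T=\frac1T\sum_{t<T}\big[\alpha-\mathbb P(Y_t\ge c_t\mid\mathcal F_t)\big]_+ ,$$
which vanishes if $c_t$ is always the smallest margin with $p_t(c_t)\le\alpha$.

**Problem 1.** Let $\omega$ be the declared modulus and $\omega_0\le\omega$ the true one. Find the infimum $B^{\rm cl}_T(\omega,\omega_0)$ of all $\bar B$ such that some rule is valid on $\mathcal E^{\rm cl}(\omega)$ and satisfies $\mathbb P(B_T\le\bar B)\ge1-\delta$ throughout $\mathcal E^{\rm cl}(\omega_0)$. Find its open-loop counterpart $B^{\rm ol}_T(\omega,\omega_0)$.

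The answer involves two minima over integers:
$$\rho_T(\omega)^2=\min_{1\le k\le T}\Big\{\omega(k)^2+\frac1k\Big\},\qquad r_T(\omega)^2=\min_{1\le m\le T}\Big\{\omega(m)^2+\chi\frac{\omega(m)}{\sqrt m}+\frac1{\sqrt{mT}}\Big\}.\tag{2}$$
Here $\chi=1$ in closed loop and $\chi=0$ in open loop. We write $r^{\rm cl}_T$ and $r^{\rm ol}_T$ when the distinction matters. The quantity $\rho_T$ is the error of tracking a quantile, and $r_T$ is the resolution with which that error can be certified.

## III. Anytime-Valid Certification of the Deployed Risk

Divide time into blocks of $2m$ steps. At the start $s_i$ of block $i$, choose a margin $\hat c_i$ and a target risk $q_i$. The unknown error is $e_i=p_{s_i}(\hat c_i)-q_i$.

Let $A_i$ and $A_i'$ be the averages of $\mathbf 1\{Y_t>\hat c_i\}-q_i$ over the two halves of the block. Let $d_i$ bound $|p_t(\hat c_i)-p_{s_i}(\hat c_i)|$ on the block. This bound may depend on the realized trajectory, like those in [1]. For a gain $\lambda\in(0,1]$, put
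$$G_i=A_iA_i'+\chi d_i|A_i|+6d_i^2+\tfrac\lambda8A_i^2 .$$

**Theorem 1 (Risk Certificate).** Let $\chi=1$, or let $\chi=0$ and the environment be open-loop. For every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,
$$\sum_{i\le l}e_i^2\le2\sum_{i\le l}G_i+\frac{2\Lambda}{\lambda m}\qquad\text{for all }l\ge1 .$$
The same holds along any subsequence of blocks whose membership is decided at the start of each block.

*Proof.* See Appendix B.

Without drift, $A_iA_i'$ is unbiased for $e_i^2$. In closed loop, the risk can fall in the second half in response to exceedances in the first. This lowers the product by up to $d_i|A_i|$, typically of order $\omega(m)/\sqrt m$, which is the middle term in (2). The following example shows that the effect is real.

**Example 1.** An urn holds $K$ numbers in $[0,1]$. At each step, one is drawn at random, becomes the loss, and is replaced from a fixed supply. Every supply defines an environment with modulus $k/K$. If the initial numbers and the supply are i.i.d. uniform, then so are the losses, and the content of the urn is independent of the past. Given the past, $Kp_t(c_t)$ is then binomial with parameters $K$ and $1-c_t$. Thus a drift of $L=1/K$ hides risk fluctuations of order $\sqrt L$ behind exactly i.i.d. observations.

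## IV. Self-Tuning Margins for Safe Control

### A. The Rule and Its Deployment Guarantee

Use $c_{\max}$ at time $0$, and then work in epochs $[n,2n)$ with $n=1,2,4,\dots$. Each epoch has a parameter $\Lambda\ge2$. Put $N=n/\Lambda$, and use $c_{\max}$ throughout the epoch if $N<1$.

Otherwise, let $m\le N$ be a power of two minimizing
$$v=\omega(m)^2+\chi\frac{\omega(m)}{\sqrt m}+\frac1{\sqrt{mN}} .$$
The epoch has $M=n/(2m)$ blocks. Set $\lambda=\sqrt{m/N}$, $d_i=\omega(2m)$, and
$$v_j=2^jv,\qquad k_j=\lceil1/v_j\rceil,\qquad q_j=\alpha-200\sqrt{v_j/\kappa}.$$
Let $J$ be the least $j\ge0$ with $v_j\ge1/m$. The epoch begins in stage $j=0$ and proceeds as follows.

1. If $q_j\le0$ or $j>J$, use $c_{\max}$ for the rest of the epoch.
2. Otherwise, in the next block deploy the $\lceil q_jk_j\rceil$-th largest of the last $k_j$ losses, with target $q_j$. Break ties at random.
3. If the $l$ blocks of the current stage satisfy $\sum G_i>24\,l\,v_j+400Mv$, pass to stage $j+1$. Return to step 1.

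The rule therefore starts with a long memory and a small buffer. It shortens the memory and widens the buffer only when the certificate fails.

**Theorem 2 (Deployment Guarantee).** Let $\kappa,\delta\in(0,1)$, and use
$$\Lambda(n)=\log(8/\delta)+16/\kappa+2\log(2+\log_2n)$$
in the epoch $[n,2n)$. The rule is valid on $\mathcal E^{\rm cl}(\omega)$ if $\chi=1$, and on $\mathcal E^{\rm ol}(\omega)$ if $\chi=0$. If the environment also has modulus $\omega_0\le\omega$, then with probability at least $1-\delta$,
$$B_T\le\frac C{\sqrt\kappa}\Big(\rho_T(\omega_0)+r_{T/\Lambda(T)}(\omega)\Big)\qquad\text{for all }T\ge\Lambda(T),$$
where $C$ is universal.

*Proof.* See Appendix C.

### B. The Optimal Buffer

**Theorem 3 (Price of Feedback).** Fix $\kappa,\delta\in(0,1/20]$. For all $T\ge1$ and all moduli $\omega_0\le\omega$,
$$B^{\rm ol}_T(\omega,\omega_0)\asymp\rho_T(\omega_0)+r^{\rm ol}_T(\omega),$$
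$$\rho_T(\omega_0)+\frac{r^{\rm cl}_T(\omega)}{\sqrt{\log(eT)}}\ \lesssim\ B^{\rm cl}_T(\omega,\omega_0)\ \lesssim\ \rho_T(\omega_0)+r^{\rm cl}_T(\omega).$$
If $\omega(k)=Lk$, the logarithm can be deleted. The constants depend only on $\alpha,\kappa,\delta$. The upper bounds are attained by a rule that knows $T$ but not $\omega_0$.

*Proof.* See Appendices C and D.

The next theorem lets $\kappa$ shrink, down to the guarantee of [1].

**Theorem 4 (Risky Steps versus Buffer).** Fix $\delta\in(0,1/20]$. For all $T\ge1$, all moduli $\omega$ and all $\kappa\in[0,1/20]$, put
$$\Phi=\min\{\rho_T(\omega),\ r^{\rm cl}_T(\omega)/\sqrt\kappa\},$$
with $\Phi=\rho_T(\omega)$ if $\kappa=0$. Then
$$\frac{\Phi}{\sqrt{\log(eT)}}\ \lesssim\ B^{\rm cl}_T(\omega,0)\ \lesssim\ \Phi\log(eT).$$
The constants depend only on $\alpha$ and $\delta$.

*Proof.* See Appendices C and D.

We do not determine the sharp dependence on $\kappa$ when $\omega_0\ne0$.

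## V. Examples

**Linear drift.** Let $\omega(k)=Lk$ and $\omega_0(k)=\ell k$. Minimizing in (2) gives the following orders.

| Setting | Optimal buffer |
|---|---|
| Closed loop, fixed $\kappa>0$ | $\ell^{1/3}+T^{-1/2}+L^{1/4}T^{-1/8}+L^{1/2}$ |
| Open loop, fixed $\kappa>0$ | $\ell^{1/3}+T^{-1/2}+(L/T)^{1/5}+L$ |
| Closed loop, $\kappa=0$, $\ell=0$, up to logarithms | $T^{-1/2}+L^{1/3}$ |

With enough data, a closed-loop rule performs as if it knew $\ell$ precisely when $\ell\gtrsim L^{3/2}$. In open loop, the threshold is $L^3$. For $L=1/T$ and $\ell=0$, the three rows give $T^{-3/8}$, $T^{-2/5}$ and $T^{-1/3}$.

**Few risky steps.** Let $\ell=0$ and $T=L^{-a}$ with fixed $a\ge2$. Then $\Phi\asymp\min\{L^{1/3},\sqrt{L/\kappa}\}$. Up to logarithms, closed-loop data cannot improve on the declared bound unless $\kappa\gg L^{1/3}$. By contrast, for $\kappa=L^{1/3}$ and $a=5$, Theorem 2 gives an open-loop buffer $O(L^{5/6})$.

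**Diffusive drift.** Let $\omega(k)=L\sqrt k$. Then $r^{\rm cl}_T\asymp\rho_T\asymp T^{-1/2}+L^{1/2}$. For fixed $\kappa$, adaptation in closed loop gains at most a factor $\sqrt{\log(eT)}$, even if the losses are i.i.d. In open loop, the buffer for i.i.d. losses falls to $T^{-1/2}+L^{1/3}T^{-1/6}+L$.

## Appendix A: Order Statistics and Rescaling

**Ties.** Attach an independent uniform variable to each loss, and order the pairs lexicographically. Margins become pairs $(c,y)$, of which the filter uses $c$. The fallback is $(c_{\max},1)$. The risk of a pair is
$$y\,p_t(c)+(1-y)\,\mathbb P(Y_t\ge c\mid\mathcal F_t).$$
It satisfies (1) and lies between these two probabilities. Bounds on risky steps and on the buffer for pairs therefore imply the same bounds for the original losses.

In the upper bounds we may thus assume that there are no atoms. Then $U_t=p_t(Y_t)$ is uniform given $\mathcal F_t$, so the $U_t$ are i.i.d.

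**Lemma 1.** Let $q\in(0,1)$, and let $\hat c$ be the $\lceil qk\rceil$-th largest of $Y_{s-k},\dots,Y_{s-1}$. Under (1),
$$|p_s(\hat c)-q|\le\omega(k)+X,$$
where $X$ is a function of $U_{s-k},\dots,U_{s-1}$ with $\mathbb P(X>y)\le2e^{-2ky^2}$ and $\mathbb Ee^{kX^2}\le3$.

*Proof.* The number $p_s(\hat c)$ is the $\lceil qk\rceil$-th smallest of the $p_s(Y_t)$, and $|p_s(Y_t)-U_t|\le\omega(k)$. Let $X$ be the distance from $q$ to the corresponding order statistic of the $U_t$. Hoeffding's inequality gives the tail bound, and integrating it gives the moment bound. ∎

**Rescaling.** Both $\rho_N$ and $r_N$ are nonincreasing in $N$ and at least $N^{-1/2}$. For $1\le N\le N'$,
$$r_N^2\le C\frac{N'}Nr_{N'}^2,\qquad\rho_N^2\le C\frac{N'}N\rho_{N'}^2 .\tag{3}$$
To see this, replace the minimizer $m$ for $N'$ by $\min\{m,\lfloor N\rfloor\}$, and use $\omega(m)/\sqrt m\le\omega(m)^2+1/m$. Rounding down to a power of two also shows that $v\le\sqrt2\,r_N^2$.

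## Appendix B: Proof of Theorem 1

Drop the block index. Write $A=e+a+\xi$ and $A'=e+a'+\xi'$. Here $\xi,\xi'$ are the averages of $\mathbf 1\{Y_t>\hat c\}-p_t(\hat c)$ over the two halves, and $|a|,|a'|\le d$.

Put $\tilde e=e+(1-\chi)a'$. This variable is $\mathcal F_s$-measurable in both cases, because $a'$ is known at time $s$ in open loop. We have
$$AA'=(e+a)\tilde e+\chi Aa'+\Delta,\qquad\Delta=\tilde e\,\xi+A\xi' .\tag{4}$$
Since $A$ is known at the middle of the block, Hoeffding's lemma shows that
$$\exp\Big(\pm\lambda m\Delta-\frac{\lambda^2m}8(\tilde e^2+A^2)\Big)$$
has conditional mean at most one. Products over blocks, or over a predictable subsequence, are test supermartingales. By Ville's inequality [16], for either sign, with probability at least $1-e^{-\Lambda}$ all partial sums satisfy
$$\pm\sum\Delta_i\le\frac\lambda8\sum(\tilde e_i^2+A_i^2)+\frac\Lambda{\lambda m}.\tag{5}$$

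Furthermore,
$$|(e+a)\tilde e-e^2|\le2d|e|+d^2\le\tfrac14e^2+5d^2,\qquad\tfrac\lambda8\tilde e^2\le\tfrac14(e^2+d^2).$$
Combining (4) with the minus sign in (5) gives $\sum G_i\ge\frac12\sum e_i^2-\Lambda/(\lambda m)$. ∎

For later use, the plus sign and the inequality $|A|\le|e|+d+|\xi|$ give, with probability at least $1-e^{-\Lambda}$ and for all partial sums,
$$\sum G_i\le\sum\big(4e_i^2+16d_i^2+2\chi d_i|\xi_i|+\lambda\xi_i^2\big)+\frac\Lambda{\lambda m}.\tag{6}$$

## Appendix C: Proofs of the Upper Bounds

### 1. One Epoch

**Lemma 2.** Suppose that $N\ge1$, that $J+1\le\kappa M/4$, and that the environment has modulus $\omega_0\le\omega$ and is open-loop if $\chi=0$. With probability at least $1-5e^{-\Lambda}$, the epoch contains at most $\kappa n/2$ risky steps, and its average buffer is at most $C\kappa^{-1/2}(\sqrt v+\rho_T(\omega_0))$ for every $T$.

*Proof.* Put $z=N/m\ge1$. Then $M=\Lambda z/2$ and $v\ge1/(m\sqrt z)$. Hence $k_j\le n$, so all windows exist, and
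$$J+1\le2+\tfrac12\log_2z\le2\sqrt z,\qquad\frac\Lambda{\lambda m}\le2Mv,\qquad d_i\le2\omega(m)\le2\sqrt v .\tag{7}$$
Call a block of a stage *terminal* if it triggers step 3 of the rule, and *ordinary* otherwise.

*Risky steps.* Apply Theorem 1 to stage $j$ with $\Lambda+j$ in place of $\Lambda$. Outside an event of probability $2e^{-\Lambda}$, the $l_j$ ordinary blocks of every stage $j$ satisfy
$$\sum e_i^2\le48\,l_jv_j+(804+2j)Mv .\tag{8}$$
A block containing a risky step has $e_i>200\sqrt{v_j/\kappa}-d_i\ge100\sqrt{v_j/\kappa}$. The number of such ordinary blocks is at most
$$10^{-4}\kappa\sum_j\big(48\,l_j+(804+2j)2^{-j}M\big)\le\kappa M/4 .$$
There are at most $J+1\le\kappa M/4$ terminal blocks. This proves the first claim.

*Fluctuations of the order statistics.* For each $j\le J$ with $q_j>0$ and each block $i$, let $X_{j,i}$ be the variable of Lemma 1 for window $k_j$ and target $q_j$. It is defined whether or not stage $j$ is running.

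Put $g=\lceil k_j/(2m)\rceil$. Blocks whose indices agree modulo $g$ use disjoint windows. For $l$ consecutive blocks, convexity of the exponential across the $g$ residue classes gives
$$\mathbb E\exp\Big(\frac{k_j}g\sum X_{j,i}^2\Big)\le3^{\lceil l/g\rceil}.$$
Take a union bound over $j$ and over runs of consecutive blocks. Outside an event of probability $e^{-\Lambda}$, every run satisfies
$$\sum X_{j,i}^2\le\frac{2l}{k_j}+\frac g{k_j}\Big(2+\Lambda+\log\big(M^2(J+1)\big)\Big)\le2lv_j+40Mv .\tag{9}$$
For the last inequality, the bracket is at most $5\Lambda\sqrt z$, and $g/k_j\le1/(2m)+v_J\le3/m+v$.

*A stage that does not end.* Let $j^*$ be the least $j$ with $\omega_0(k_j)^2\le v_j$. Since $k_J\le m$, we have $j^*\le J$. If $j^*\ge1$, then $\omega_0(k)^2+1/k>v_{j^*-1}$ for every $k$, as one sees separately for $k\ge k_{j^*-1}$ and $k<k_{j^*-1}$. Therefore
$$v_{j^*}\le\max\{v,\,2\rho_T(\omega_0)^2\}.\tag{10}$$
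If $q_{j^*}\le0$, the buffer is at most $\alpha\le200\sqrt{v_{j^*}/\kappa}$ and we are done. Assume that $q_{j^*}>0$.

The Azuma–Hoeffding inequality gives $\mathbb E[e^{m\xi_i^2}\mid\mathcal F_{s_i}]\le3$. As $\Lambda\le2M$, we have $\sum\xi_i^2\le4M/m$ over the epoch outside an event of probability $e^{-\Lambda}$. In that case also $\sum|\xi_i|\le2M/\sqrt m$.

Outside a further event of probability $e^{-\Lambda}$, inequality (6) holds for stage $j^*$. Together with (7), Lemma 1 and (9), it shows that the first $l$ blocks of this stage satisfy
$$\sum G_i\le4\sum e_i^2+66Mv\le24\,l\,v_{j^*}+386Mv .$$
Hence stage $j^*$, if reached, is never left.

*The buffer.* At each step of block $i$, the buffer is at most $200\sqrt{v_{j^*}/\kappa}+d_i+|e_i|$. By (8) and Cauchy–Schwarz, the ordinary blocks satisfy $\sum|e_i|\le CM\sqrt{v_{j^*}}$.

For the terminal block of a stage $j<j^*$, Lemma 1 and (9) give
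$$|e_i|\le\Big(1+\frac{k_j}m\Big)\omega(m)+\sqrt{42Mv_{j^*}}\le\big(2+2^{-j}\sqrt z\big)\sqrt v+\sqrt{42Mv_{j^*}} .$$
These terms also sum to at most $CM\sqrt{v_{j^*}}$, by (7) and $z\le M$. Now apply (10). ∎

### 2. Proof of Theorem 2

Since $\Lambda\ge16/\kappa$, we have $J+1\le2z=4M/\Lambda\le\kappa M/4$. The failure probabilities in Lemma 2 sum to less than $\delta$. If $2^i<t\le2^{i+1}$, the first $t$ steps contain at most $\frac\kappa2\,2^{i+1}\le\kappa t$ risky ones. This proves validity.

Put $N'=T/\Lambda(T)$. By (3) and monotonicity, every epoch with $n<T$ and $N\ge1$ has $\sqrt v\le C\sqrt{T/n}\;r_{N'}$. An epoch with $N<1$ has average buffer at most $1\le\sqrt{T/n}\;r_{N'}$. Multiply by $n$ and sum over the epochs, using $\sum n\le2T$ and $\sum\sqrt n\le C\sqrt T$. Time $0$ contributes at most $\alpha\le Tr_{N'}$. ∎

### 3. Upper Bounds in Theorem 3

Run only the epochs with $n<T$, and use $c_{\max}$ afterwards. Take $\Lambda=\log(16T/(n\delta))+16/\kappa$. The failure probabilities again sum to less than $\delta$.

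By Lemma 2 and (3), each epoch has average buffer at most
$$C\kappa^{-1/2}\big(\rho_T(\omega_0)+\sqrt{\Lambda T/n}\;r_T\big).$$
Since $\sum_n\sqrt{n\Lambda}\le C\sqrt{T(\log(1/\delta)+1/\kappa)}$, the claim follows. ∎

### 4. Upper Bound in Theorem 4

Take $\Lambda=\log(8T/\delta)$ in every epoch with $n<T$. Use $c_{\max}$ afterwards and whenever $N<1$. For the remaining epochs, distinguish two cases.

Suppose that $\kappa>0$, $z\ge8/\kappa$ and $v/\kappa\le\rho_n(\omega)^2$. Then $J+1\le\Lambda\le\kappa M/4$, and we run the rule of Section IV. For $\omega_0=0$, Lemma 2 gives average buffer at most $C\sqrt{v/\kappa}$.

Otherwise, let $k$ attain $\rho_n(\omega)$ and put $q=\alpha-\omega(k)-\sqrt{\Lambda/k}$. At every step, deploy the order statistic of Lemma 1, or $c_{\max}$ if $q\le0$. With probability at least $1-2ne^{-2\Lambda}$, no step is risky and the average buffer is at most $C\sqrt\Lambda\,\rho_n(\omega)$. If $\kappa>0$ and $z<8/\kappa$, then
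$$\rho_n(\omega)^2\le\omega(m)^2+1/m\le v(1+\sqrt z)\le Cv/\kappa .$$

In both cases, the average buffer is at most $C\sqrt\Lambda\min\{\rho_n,\sqrt{v/\kappa}\}\le C\Lambda\sqrt{T/n}\;\Phi$, by (3). The last bound also covers $N<1$. The failure probabilities sum to at most $\delta$, and summing over epochs completes the proof. ∎

## Appendix D: Proofs of the Lower Bounds

Throughout, $\kappa,\delta\le1/20$. Fix a valid rule and a number $\bar B$ as in Problem 1. Constants may depend on $\alpha$, and $\eta>0$ is a sufficiently small constant depending only on $\alpha$.

We use the plant $x_{t+1}=x_t+u_t-w_t$ with $u_t\in\mathbb R$, $\hat f=x+u$, $h(x)=x$ and $w_t\in[0,1]$. Thus $Y_t=w_t$ and $c_{\max}=1$.

For $|\theta|\le\alpha/4$, let $\mu_\theta$ put mass $\alpha+\theta$ uniformly on $(1-\alpha,1]$ and the rest uniformly on $[0,1-\alpha]$. If $w_t$ has conditional law $\mu_{\theta_t}$, then $|p_t(c)-p_s(c)|\le|\theta_t-\theta_s|$, and
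$$1-c\ge y,\quad 0\le y\le\alpha\quad\Longrightarrow\quad p_t(c)\ge y(1+\theta_t/\alpha).\tag{11}$$
Also, $\mathrm{KL}(\mu_\theta\|\mu_0)\le2\theta^2/\alpha$. Let $P_0$ be the law of i.i.d. uniform losses, which has modulus zero.

### 1. The Term $T^{-1/2}$

Let $\epsilon=\alpha/(10\sqrt T)$ and suppose that $\bar B\le\epsilon/8$. With $P_0$-probability at least $0.95$, half of the steps have $1-c_t\ge\alpha-\epsilon/4$. By (11), these steps are risky when $\theta_t\equiv\epsilon$. By Pinsker's inequality, the two laws of the first $T$ losses are within $0.1$ in total variation. This contradicts validity.

Hence $\bar B\gtrsim T^{-1/2}$. Whenever we prove $\bar B\gtrsim\epsilon$ below, **we may therefore assume that $T\epsilon^2\ge10^3$.**

### 2. Hidden Bumps

Divide time into slots of at most $10R$ steps. Fix a profile $\phi_t\in[0,1]$ that equals one on at least $0.8T$ of the first $T$ steps, which we call *plateau* steps.

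Unless stated otherwise, slots have length $10R$, the profile at position $j=0,\dots,10R-1$ of a slot is $\min\{1,j/R,10-j/R\}$, and time $0$ is position $R$ of the first slot.

Give the slots independent labels $\sigma_i\sim\mathrm{Bernoulli}(\pi)$, and let $i(t)$ be the slot containing $t$. For $\epsilon\le\alpha/4$, put
$$g_t=\epsilon\phi_t\sigma_{i(t)},\qquad\theta_t=g_t-\psi_t ,$$
where the *correction* $\psi_t\in[0,\epsilon]$ is a function of past losses. Each label sequence defines an environment, and $Q$ denotes their mixture. For the default profile,
$$|g_t-g_s|\le\epsilon\min\{1,(t-s)/R\}\le\omega(t-s)/4\qquad\text{if }\omega(R)\ge4\epsilon .\tag{12}$$

Let $\mathcal Y_t=\sigma(Y_0,\dots,Y_{t-1})$ and $\pi_t=Q(\sigma_{i(t)}=1\mid\mathcal Y_t)$. Put
$$\hat g_t=\epsilon\phi_t\pi_t,\qquad\nu_t=\hat g_t-\psi_t .$$
Under $Q$, the law of $Y_t$ given $\mathcal Y_t$ is $\mu_{\nu_t}$. The likelihood factors over slots, so the labels remain independent given the losses.

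By Bayes' formula, observing $Y_t$ changes the posterior of the current label by
$$\epsilon\phi_t\pi_t(1-\pi_t)\,\frac{\mathbf 1\{Y_t>1-\alpha\}-\alpha-\nu_t}{(\alpha+\nu_t)(1-\alpha-\nu_t)} .\tag{13}$$
This is a martingale difference of magnitude at most $2\epsilon\pi_t/\alpha$. Two consequences follow. First,
$$\mathbb E_Q(\pi_t-\pi)^2\le40R\epsilon^2/\alpha^2 .\tag{14}$$
Second, call a slot *regular* if the posterior of its label stays in $[\pi/2,3\pi/2]$ through time $T$. Azuma's inequality for the stopped posterior gives
$$Q(\text{a given slot is not regular})\le2\exp\big(-\alpha^2/(720R\epsilon^2)\big).\tag{15}$$

Let $\tau$ be the first $t$ with $\pi_t>2\pi$. Note that $\tau=\infty$ if $\pi=1/2$.

**Lemma 3.** Suppose that $T\epsilon^2\ge10^3$ and that the following conditions hold.

1. $\max\{10\kappa,300R/T\}\le\pi\le1/2$ and $R\epsilon^2\le10^{-4}\alpha^2$.
2. $Q(\tau<T)\le0.01$ and $\sum_{t<T}\mathbb E_Q[\nu_t^2\mathbf 1\{t<\tau\}]\le\alpha/100$.
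3. There is a correction $\tilde\psi$ that agrees with $\psi$ before time $T$ with $Q$-probability at least $0.99$. For every label sequence, $g-\tilde\psi$ defines an environment in the class on which the rule is valid.

Then $\bar B>\epsilon/160$.

*Proof.* Let $Q'$ follow $Q$ until $\tau$ and generate uniform losses afterwards. On the first $T$ losses, the chain rule and condition 2 give $\mathrm{KL}(Q'\|P_0)\le1/50$. Hence $Q$ and $P_0$ are within $0.11$ in total variation.

Suppose that $\bar B\le\epsilon/160$. With $Q$-probability at least $0.84$, at most $0.1T$ steps have $1-c_t<\alpha-\epsilon/16$.

By (15) and Markov's inequality, at most $0.05T$ steps lie in irregular slots, except with probability $0.02$. By condition 2 and $T\epsilon^2\ge10^3$, at most $0.05T$ steps have $|\nu_t|>\epsilon/8$, except with probability $0.02$.

Thus, with probability at least $0.8$, there are at least $0.6T$ plateau steps in regular slots with
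$$|\nu_t|\le\epsilon/8,\qquad1-c_t\ge\alpha-\epsilon/16 .$$
At such a step, the label $1$ gives $\theta_t=\epsilon-\hat g_t+\nu_t\ge\epsilon/8$. The step is then risky by (11).

Condition on the first $T$ losses and on the rule's randomness, which together determine these steps. Let $S$ count those with label $1$. It is a sum of independent terms in $[0,10R]$, with mean $\bar S\ge0.3\pi T$ and variance at most $10R\bar S$. By Chebyshev's inequality and condition 1, with conditional probability at least $1/2$,
$$S\ge\bar S/2>\kappa T .$$

Validity therefore fails with $Q$-probability at least $0.4$. The mixtures defined by $\psi$ and $\tilde\psi$ can be coupled until the corrections first differ, so validity fails with probability at least $0.39$ under $\tilde\psi$. Some label sequence then gives a contradiction. ∎

### 3. The Term $\rho_T(\omega_0)$

Write $\rho=\rho_T(\omega_0)$ and note that $\rho^2\le2$. Take
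$$\epsilon=\eta\rho,\qquad R=\lceil2/\rho^2\rceil\le4/\rho^2,\qquad\pi=1/2,\qquad\psi_t=\epsilon\phi_t/2 .$$
As $R\le T$, the definition of $\rho$ gives $\omega_0(R)\ge\rho/\sqrt2$. Every resulting environment thus belongs to $\mathcal E^{\rm ol}(\omega_0)$.

Consider a plateau step. If $c_t\le1-\alpha$ and the label is $1$, the step is risky. If $c_t>1-\alpha$ and the label is $0$, its buffer is at least $\epsilon/2$. By (14), one of these events has probability at least $\mathbb E_Q\min\{\pi_t,1-\pi_t\}\ge3/8$. Averaging over $t$ gives
$$0.3\le(\kappa+\delta)+(2\bar B/\epsilon+\delta).$$
Hence $\bar B\gtrsim\rho$ in both versions of Problem 1.

### 4. The Open-Loop Term

Write $r=r^{\rm ol}_T(\omega)$. Take $\epsilon=\eta r$, $\pi=1/2$ and $\psi_t=\epsilon\phi_t/2$.

If $Tr^4\le4$, let $R=\lceil4/(Tr^4)\rceil\le8/(Tr^4)$. Since $Tr^2\ge10^3/\eta^2$, condition 1 of Lemma 3 holds. Also $1/\sqrt{RT}\le r^2/2$, so $\omega(R)\ge r/\sqrt2$ and all environments lie in $\mathcal E^{\rm ol}(\omega)$. By (14),
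$$\sum_{t<T}\mathbb E_Q\nu_t^2\le40RT\epsilon^4/\alpha^2\le320\eta^4/\alpha^2 .$$

If $Tr^4>4$, then $\omega(1)\ge r/\sqrt2$. Use slots of one step, with $R=1$ and $\phi_t\equiv1$. Then $\nu_t\equiv0$, and again all environments lie in $\mathcal E^{\rm ol}(\omega)$.

In both cases, Lemma 3 with $\tilde\psi=\psi$ gives $\bar B\gtrsim r$.

### 5. The Closed-Loop Term

Write $r=r^{\rm cl}_T(\omega)$, $\rho=\rho_T(\omega)$ and $H=\log(eT)$. Inserting each minimizer in (2) into the other expression gives
$$r^2\le\tfrac32\rho^2,\qquad\rho^2\le r^2+Tr^4 .\tag{16}$$
Take $R=\lceil2/\rho^2\rceil$, and consider two choices of parameters:

- **Linear case**, where $\omega(k)=Lk$: take $\epsilon=\eta r$ and $\pi=1/2$.
- **General case**: take $\epsilon=\eta\Phi/\sqrt H$ and $\pi=\max\{10\kappa,300R/T\}$.

As $T\epsilon^2\ge10^3$ and $\eta$ is small, (16) gives $R\le T/600$ and $Tr^2\ge4$. Moreover, $\omega(R)\ge\rho/\sqrt2\ge4\epsilon$, and condition 1 of Lemma 3 holds. In the general case $R\epsilon^2\le4\eta^2/H$, so (15) and a union bound give $Q(\tau<T)\le0.001$. In both cases,
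$$a:=4\pi\epsilon^2/\alpha\le C\eta^2r^2 .\tag{17}$$
In the general case, this uses $\kappa\epsilon^2\le\eta^2r^2$ and $R\epsilon^2/T\le4\eta^2r^2$.

*Room in the modulus.* We claim that
$$\omega(k)\ge\tfrac1{12}\min\{r,\ r^2\sqrt k,\ r^4\sqrt T\,k\}\qquad(1\le k\le T).\tag{18}$$
Put $k_0=\lceil4/(Tr^4)\rceil\le T$. For $k\ge k_0$, definition (2) gives $\omega(k)^2+\omega(k)/\sqrt k\ge r^2/2$, so
$$\omega(k)\ge\min\{r/2,\ r^2\sqrt k/4\}.$$
If $k<k_0$, then $k_0\le8/(Tr^4)$. Using $Tr^2\ge4$, we get $\omega(k)\ge k\,\omega(k_0)/k_0\ge r^4\sqrt T\,k/12$. This proves (18).

*The feedback.* The correction follows the posterior mean at bounded speed. Put
$$b=\min\{a,\ 30a^2\sqrt{T/\alpha}\}.$$
Set $\psi_0=\hat g_0$. Let $\psi_{t+1}$ be the point nearest to $\hat g_{t+1}$ among those within $b+\epsilon/R$ of $\psi_t$. This recursion is well defined, because $\hat g_{t+1}$ depends only on $\psi_0,\dots,\psi_t$ and on the losses. It keeps $\psi_t$ in $[0,\epsilon]$.

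Let $\zeta_t=(\mathbb E_Q[g_t\mid\mathcal Y_{t+1}]-\hat g_t)\mathbf 1\{t<\tau\}$. By (13), these are martingale differences with $|\zeta_t|\le a$. For $t<\tau$, (12) gives
$$|\hat g_{t+1}-\hat g_t-\zeta_t|\le\epsilon/R .\tag{19}$$
By induction, $\pm\nu_t\le W^\pm_t$ for $t\le\tau$, where
$$W^\pm_0=0,\qquad W^\pm_{t+1}=[W^\pm_t\pm\zeta_t-b]_+ .$$

If $b=a$, both processes vanish. Otherwise put $\beta=b/a^2$ and $F(y)=e^{\beta y}-\beta y$. Since $F$ is minimal at zero and $\beta b\le1$, Hoeffding's lemma gives, for $W=W^\pm$,
$$\mathbb E_Q[F(W_{t+1})\mid\mathcal Y_t]\le e^{\beta W_t-\beta b/2}-\beta W_t+\beta b\le(1-\beta b/3)F(W_t)+\beta b .$$
Hence $\mathbb E_QF(W_t)\le3$ for all $t$. For $y\ge0$ we have $F(y)\ge1+\beta^2y^2/2$ and $F(y)\ge e^{\beta y}/2$. Therefore
$$\mathbb E_Q[\nu_t^2\mathbf 1\{t<\tau\}]\le\frac8{\beta^2}\le\frac\alpha{100T},\qquad Q(W_t>y)\le6e^{-\beta y}.\tag{20}$$
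This verifies condition 2 of Lemma 3.

*Condition 3 in the linear case.* We have $\epsilon/R\le L/4$. By (17), (18) at $k=1$, and $r^2\le3$,
$$b\le C\eta^2\min\{r^2,\ r^4\sqrt T\}\le L/4 .$$
Thus $|\theta_{t+1}-\theta_t|\le b+2\epsilon/R\le L$ always, and we take $\tilde\psi=\psi$.

*Condition 3 in the general case.* By (20) and Azuma's inequality, with probability at least $0.99$ we have $\tau\ge T$ and, for all $s<t<T$,
$$\max\{|\nu_s|,|\nu_t|\}\le CHa^2/b,\qquad\Big|\sum_{j=s}^{t-1}\zeta_j\Big|\le Ca\sqrt{(t-s)H}.$$
Put $k=t-s$. On this event, the speed limit, the identity $\psi=\hat g-\nu$ and (19) give
$$|\psi_t-\psi_s|\le\frac{k\epsilon}R+\min\Big\{bk,\ \frac{CHa^2}b+Ca\sqrt{kH}\Big\}\le\frac{k\epsilon}R+\min\{bk,\ Ca\sqrt{kH}\}.$$
The second step uses $\min\{y,y'\}\le\sqrt{yy'}$.

In this case (17) improves to $a\le C\eta^2r^2/H$. The last minimum is therefore at most $C\eta^2\min\{r^4\sqrt T\,k,\ r^2\sqrt k\}$. For $k\le R$, (16) gives $r^2\sqrt k\le Cr$. Then (12) and (18) yield
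$$|\psi_t-\psi_s|\le\omega(k)/2 .$$
For $k>R$, the same bound follows from $\psi\in[0,\epsilon]$.

Let $\tilde\psi$ agree with $\psi$ until this bound would first be violated, and stay at its previous value from then on. Since $\omega$ is nondecreasing, $\tilde\psi$ has modulus $\omega/2$ on every path. By (12), $g-\tilde\psi$ has modulus $\omega$ for every label sequence. This verifies condition 3.

*Conclusion.* Lemma 3 gives $\bar B\gtrsim r$ in the linear case and $\bar B\gtrsim\Phi/\sqrt H$ in general. The latter is the lower bound of Theorem 4. Since $\Phi\gtrsim r$ by (16), these bounds and Parts 3 and 4 also give the lower bounds of Theorem 3. ∎
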